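# A Short Proof of the Equivalence Between Data Poisoning and Gradient Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A participant in federated learning can cheat by forging gradients or by forging data. Farhadkhani, Guerraoui, Hoang and Villemaud (2022) showed that, in convex personalized learning with local PAC\* guarantees, the two attacks reach the same global models. We give a short elementary proof of both directions, for all three regularizations in their theorem. Rather than simulate one attack by the other, we show that each succeeds exactly when the attacker can balance the honest gradient at the target. The proof needs no strong convexity, no Lipschitz gradients and no convergence theorem for gradient descent. For two of the regularizations, the printed theorem omits conditions that its proof uses. We keep only weak forms of these conditions, and show by counterexamples that none can be dropped.

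## 1 Introduction

Learning from user-generated data exposes a model to users who want to bias it. The Byzantine literature lets such users send arbitrary gradients (Blanchard et al., 2017), a threat whose realism has been questioned (Shejwalkar et al., 2022). Farhadkhani et al. (2022), henceforth FGHV, answered this objection with their Theorem 1: in personalized federated learning, a converging gradient attack can drive the global model to a target if and only if poisoned data can bring it arbitrarily close to that target.

Their proof passes through an intermediate *model attack*. To turn gradients into a model, it establishes smoothness and local strong convexity of a partially minimized loss, through eight auxiliary lemmas. To turn the model into data, it analyzes the stability of the joint optimum of all users. The converse is argued in one sentence, and a separate appendix studies gradient descent with vanishing errors.

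**Contributions.** We replace this chain by four short lemmas, built around the set $U$ of points where the attacker can cancel the honest gradient with room to spare.

1. A target reached by either attack is an equilibrium between the attacker and the honest users.
2. Barring a tie, every equilibrium is the endpoint of a path in $U$.
3. Data poisoning approximates every point of $U$. One subgradient inequality removes the honest losses from this question.
4. A gradient attacker can walk along any path in $U$.

For $\ell_2^2$ regularization, we obtain the theorem exactly as printed. For $\ell_2$ and smooth-$\ell_2$, the printed statement is false if read with no side conditions. We prove it under conditions implied by those that the original proof uses. Our argument also treats the nonsmooth $\ell_2$ regularization, which falls outside Assumption 1 of FGHV. In the converse direction, it produces a single attack that converges to the target exactly.

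**Related work.** We take two ideas from FGHV. The attacker uses the PAC\* guarantee to install a local model with a prescribed gradient. Also, the first phase of our gradient attack is their counter-gradient attack, run with exact honest gradients.

First-order descriptions of reachable models are known in other settings. The closest is the *achievable set* of a strategic voter against the geometric median (El-Mhamdi et al., 2023), of which our set of equilibria is the analogue. Similar conditions underlie the KKT attack of Koh et al. (2022) and the poisoning reachability of Lu et al. (2023). The one-step attack with unbounded gradients is due to Blanchard et al. (2017). Minimizing out the local models is the viewpoint of Dinh et al. (2020), and our path is a variant of the classical Tikhonov regularization path.

Later comparisons of the two threats concern optimal error rates (Farhadkhani et al., 2026) and experiments on neural networks (Bouaziz et al., 2025). We know of no other proof of the theorem of FGHV.

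**Structure of the paper.** Section 2 recalls the setting, Section 3 states and proves the equivalence, and Section 4 concludes. Appendix A proves two standard convexity facts. Appendix B contains the counterexamples, which the proof does not use.

## 2 The Personalized Learning Framework

Each user $n\in[N]$ has a dataset $\mathcal D_n$ and a convex loss $\mathcal L_n(\cdot,\mathcal D_n):\mathbb R^d\to\mathbb R$. The learning algorithm returns a global minimizer $(\rho^*,\theta_1^*,\dots,\theta_N^*)$, selected by any rule, of

$$\sum_{n\in[N]}\big(\mathcal L_n(\theta_n,\mathcal D_n)+r(\rho-\theta_n)\big).$$

Here $\rho$ is the global model and $\theta_n$ is the local model of user $n$. With $\lambda>0$ and the Euclidean norm, the $\ell_2^2$, $\ell_2$ and smooth-$\ell_2$ regularizations are respectively

$$r(z)=\lambda\|z\|^2,\qquad r(z)=\lambda\|z\|,\qquad r(z)=\lambda\sqrt{1+\|z\|^2}.$$

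The last two are $\lambda$-Lipschitz, and we call them the *Lipschitz cases*.

Fix an attacker $s$ and the datasets of all other users. The *honest loss* is the convex function

$$F=\sum_{n\ne s}F_n,\qquad F_n(\rho)=\min_\theta\big(\mathcal L_n(\theta,\mathcal D_n)+r(\rho-\theta)\big).$$

These minima are attained, as the protocol of Section 2.2 presupposes. Freezing $\theta_s=\theta_s^*$ and minimizing over the other local models shows that, whatever $\mathcal D_s$ is,

$$F(\rho^*)+r(\rho^*-\theta_s^*)\le F(x)+r(x-\theta_s^*)\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

### 2.1 Local PAC\* Learning

The algorithm is *locally PAC\* learning* if the following holds. Fix a set $\mathcal H$ of users, their preferred models, the datasets of the remaining users, and $\varepsilon,\delta>0$. If the users of $\mathcal H$ supply enough data generated honestly from their preferred models, then, with probability at least $1-\delta$, each of them learns a local model within $\varepsilon$ of the preferred one.

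We only need the case $\mathcal H=\{s\}$ and $\delta=1/2$, which gives:

$$\text{for every }w\in\mathbb R^d,\text{ there is a sequence of datasets }\mathcal D_s\text{ along which }\theta_s^*\to w.\tag{2}$$

### 2.2 Federated Gradient Descent

In round $t$, each honest user $n$ computes an optimal local model $\theta_n^t$ for the current global model $\rho^t$, and reports $\nabla r(\rho^t-\theta_n^t)$. This is the version of the protocol that the proofs of FGHV analyze. At the kink of the $\ell_2$ regularization, the report is a subgradient of $r$ that certifies the optimality of $\theta_n^t$, meaning that it also lies in $\partial\mathcal L_n(\theta_n^t,\mathcal D_n)$.

By Lemma 5 in Appendix A, the honest reports add up to some $h^t\in\partial F(\rho^t)$. With a constant learning rate $\eta>0$, the server computes

$$\rho^{t+1}=\rho^t-\eta\,(h^t+g^t),\tag{3}$$

where $g^t$ is the attacker's report. This report must lie in the set $\mathrm{Grad}$ of plausible gradients, the closure of the range of $\partial r$. The set $\mathrm{Grad}$ is $\mathbb R^d$ for $\ell_2^2$, and is the ball $\{\|g\|\le\lambda\}$ in the Lipschitz cases.

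## 3 The Equivalence

For a target $\tau\in\mathbb R^d$, we compare two statements.

* **(G)** There is a convergent sequence of reports $g^t\in\mathrm{Grad}$ under which $\rho^t\to\tau$.
* **(P)** For every $\varepsilon>0$, there is a dataset $\mathcal D_s$ for which $\|\rho^*-\tau\|\le\varepsilon$.

In the Lipschitz cases, we call $\tau$ an *equilibrium* if it minimizes

$$\Phi_\tau(x)=F(x)+\lambda\|x-\tau\|.$$

We call $\tau$ *tied* if $\Phi_\tau$ is minimized both at $\tau$ and at some other point.

**Theorem 1 (Equivalence between gradient attacks and data poisoning).** *Assume local PAC\* learning, convex losses and a constant learning rate $\eta$. Fix any honest datasets, any initial model $\rho^0$ and any target $\tau$.*

*(a) For $\ell_2^2$ regularization, (G) and (P) both hold.*

*(b) For $\ell_2$ or smooth-$\ell_2$ regularization, suppose that $\tau$ is not tied. Then (G) implies (P), and (P) holds if and only if $\tau$ is an equilibrium. Conversely, (P) implies (G) if $F$ is differentiable and $\eta\le\eta_0$, where $\eta_0>0$ depends on neither $\tau$ nor $\rho^0$.*

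The three side conditions in (b) do not appear in the statement printed by FGHV, but their proof relies on each of them.

* **No tie.** A tie forces $F$ to be affine on a segment. The proof of their Lemma 3 takes $F$ to be locally strongly convex, which excludes all ties. Their Lemma 2 also assumes that the model attack has a unique optimum. For smooth-$\ell_2$, one strictly convex honest loss already excludes ties (Lemma 5).
* **Differentiability.** This says that the protocol determines the honest reports. It is automatic for smooth-$\ell_2$. For $\ell_2$, it holds when the losses are differentiable (Lemma 5), whereas their Assumption 1 asks for Lipschitz gradients.
* **Small learning rate.** Their argument for the converse, at the end of their Section 3.2, assumes this explicitly.

Appendix B shows that deleting any one of these conditions makes the theorem false.

The proof revolves around the set

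$$U=\{x\in\mathbb R^d:\ \partial F(x)\text{ meets the interior of }\mathrm{Grad}\}.$$

For $\ell_2^2$, we have $U=\mathbb R^d$. In the Lipschitz cases, $x\in U$ means that $F$ has a subgradient of norm less than $\lambda$ at $x$.

We will twice use the following fact (Lemma 6): a convex function with a unique minimizer tends to infinity at infinity, and all its minimizing sequences converge to that minimizer.

### 3.1 From Attacks to Equilibria

**Lemma 1.** *In the Lipschitz cases, each of (G) and (P) implies that $\tau$ is an equilibrium.*

*Proof.* Fix $x\in\mathbb R^d$. Under (G), equation (3) gives $h^t\to-\lim g^t$, a vector of norm at most $\lambda$. Moreover, since $h^t\in\partial F(\rho^t)$,

$$F(\rho^t)\le F(x)+\|h^t\|\,\|x-\rho^t\|.$$

Under (P), take datasets along which $\rho^*\to\tau$. Since $r$ is $\lambda$-Lipschitz, (1) gives

$$F(\rho^*)\le F(x)+\lambda\|x-\rho^*\|.$$

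In both cases, passing to the limit yields $F(\tau)\le F(x)+\lambda\|x-\tau\|$. ∎

### 3.2 From Equilibria to Paths

**Lemma 2.** *In the Lipschitz cases, let $\tau$ be the unique minimizer of $\Phi_\tau$. Then there is a continuous path $p:[0,1]\to\mathbb R^d$ with $p(0)=\tau$ and $p(u)\in U$ for all $u>0$. Its endpoint $a=p(1)$ does not depend on $\tau$.*

*Proof.* For $u\in[0,1]$, define

$$f_u(x)=F(x)+\lambda\Big((1-u)\|x-\tau\|+u\sqrt{1+\|x\|^2}\Big).$$

Then $|f_u-f_v|\le C|u-v|$ everywhere, with $C=\lambda(1+\|\tau\|)$. By Lemma 6, $f_0=\Phi_\tau$ tends to infinity at infinity, hence so does every $f_u$. For $u>0$, $f_u$ is strictly convex. So every $f_u$ has a unique minimizer $p(u)$. We have $p(0)=\tau$, and $f_1$ does not involve $\tau$.

Since $f_u(p(v))\le f_u(p(u))+2C|u-v|$, Lemma 6 gives $p(v)\to p(u)$ as $v\to u$.

Finally, for $u>0$, all subgradients of $f_u-F$ have norm less than $\lambda$. Thus $0\in\partial f_u(p(u))$ implies $p(u)\in U$. ∎

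### 3.3 Data Poisoning

**Lemma 3.** *For all three regularizations, (P) holds at every point of the closure of $U$.*

*Proof.* The targets satisfying (P) form a closed set, so we may assume $\tau\in U$. Pick $h\in\partial F(\tau)$ in the interior of $\mathrm{Grad}$. The convex function $\psi(z)=r(z)+\langle h,z\rangle$ has a unique minimizer $z_0$. For the three regularizations, it is respectively

$$-\frac{h}{2\lambda},\qquad 0,\qquad -\frac{h}{\sqrt{\lambda^2-\|h\|^2}}.$$

Take $x=\tau$ in (1), and use $F(\rho^*)\ge F(\tau)+\langle h,\rho^*-\tau\rangle$. The honest loss cancels, leaving

$$\psi(\rho^*-\theta_s^*)\le\psi(\tau-\theta_s^*).$$

By (2), choose datasets along which $\theta_s^*\to\tau-z_0$. The right-hand side then tends to $\min\psi$. By Lemma 6, $\rho^*-\theta_s^*\to z_0$, and so $\rho^*\to\tau$. ∎

### 3.4 Gradient Attacks

**Lemma 4.** *In the Lipschitz cases, suppose that $F$ is differentiable. There is $\eta_0>0$ such that (G) holds for all $\eta\le\eta_0$, all $\rho^0$, and every $\tau$ that is the unique minimizer of $\Phi_\tau$.*

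*Proof.* Take $p$ and $a$ from Lemma 2. The attacker first reaches $a$, and then walks along $p$ towards $\tau$.

*Reaching $a$.* Let $\alpha=\|\nabla F(a)\|<\lambda$, and fix $\mu\in(\alpha,\lambda)$. By continuity, $\|\nabla F\|\le\mu$ within some distance $b>0$ of $a$. Also $\|\nabla F\|\le N\lambda$ everywhere, since each honest report has norm at most $\lambda$. Set $\eta_0=2(\mu-\alpha)b/(N\lambda)^2$.

For any $x$, write $e=\|x-a\|$. Convexity gives $\langle\nabla F(x),x-a\rangle\ge\langle\nabla F(a),x-a\rangle\ge-\alpha e$. Hence

$$\|x-\eta\nabla F(x)-a\|^2\le e^2+2\eta\alpha e+\eta^2\|\nabla F(x)\|^2\le(e+\eta\mu)^2.$$

The last step uses $\|\nabla F(x)\|\le\mu$ if $e\le b$, and $\eta\|\nabla F(x)\|^2\le2(\mu-\alpha)e$ if $e>b$.

So the honest step increases the distance to $a$ by at most $\eta\mu$, while the attacker can add any displacement of length at most $\eta\lambda$. In each round, the attacker either lands on $a$ or gets closer by at least $\eta(\lambda-\mu)$. Thus $a$ is reached in finitely many rounds.

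*Walking along $p$.* By reporting $(x-y)/\eta-\nabla F(x)$, the attacker can move the model from $x$ to any $y$ with

$$\|y-x\|\le\eta\,\big(\lambda-\|\nabla F(x)\|\big).$$

On the compact arc $p([\frac1{k+1},\frac1k])\subset U$, the right-hand side has a positive lower bound. As $p$ is uniformly continuous, the attacker can go from $p(\frac1k)$ to $p(\frac1{k+1})$ in finitely many rounds without leaving the arc. Doing so for $k=1,2,\dots$ gives $\rho^t\to p(0)=\tau$. By (3), the reports converge to $-\nabla F(\tau)$. ∎

### 3.5 Proof of Theorem 1

(a) Since $U=\mathbb R^d$, Lemma 3 gives (P). By Lemma 5, $F$ is differentiable. The reports $g^t=(\rho^t-\tau)/\eta-\nabla F(\rho^t)$ yield $\rho^t=\tau$ and $g^t=-\nabla F(\tau)$ for all $t\ge1$, which gives (G).

(b) By Lemma 1, each of (G) and (P) makes $\tau$ an equilibrium. Conversely, an equilibrium that is not tied is the unique minimizer of $\Phi_\tau$. It then satisfies (P) by Lemmas 2 and 3. If $F$ is differentiable and $\eta\le\eta_0$, it also satisfies (G) by Lemma 4. ∎

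**Remark.** The bound on $\eta$ serves only to handle an arbitrary initial model. Every $y\in U$ is the unique minimizer of $\Phi_y$, by the subgradient inequality. So Lemma 2 joins $y$ to $a$ by a path lying entirely in $U$, which the attacker can walk in either direction in finitely many rounds. If training starts in $U$, for instance at an optimum of the honest loss, then *every* constant learning rate is allowed.

## 4 Conclusion

Data poisoning and gradient attacks have the same reach because the same constraint limits them: the honest gradient at the target must be cancelled by a plausible gradient. Under $\ell_2^2$ regularization this constraint is void. In the Lipschitz cases, both attacks control the region where it holds strictly, and a path extends this control to every equilibrium that is not tied.

## References

Blanchard, P., El Mhamdi, E. M., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

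Bouaziz, W., Usunier, N., and El-Mhamdi, E.-M. Inverting gradient attacks makes powerful data poisoning. *Transactions on Machine Learning Research*, 2025. arXiv:2410.21453.

Dinh, C. T., Tran, N. H., and Nguyen, T. D. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.

El-Mhamdi, E.-M., Farhadkhani, S., Guerraoui, R., and Hoang, L.-N. On the strategyproofness of the geometric median. *AISTATS*, 2023. arXiv:2106.02394.

Farhadkhani, S., Guerraoui, R., Hoang, L.-N., and Villemaud, O. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, PMLR 162:6284–6323, 2022. arXiv:2202.08578.

Farhadkhani, S., Guerraoui, R., Gupta, N., and Pinot, R. On the relevance of Byzantine robust optimization against data poisoning. *Journal of Machine Learning Research*, 27(87):1–44, 2026.

Koh, P. W., Steinhardt, J., and Liang, P. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 111, 2022.

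Lu, Y., Kamath, G., and Yu, Y. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023. arXiv:2303.03592.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Shejwalkar, V., Houmansadr, A., Kairouz, P., and Ramage, D. Back to the drawing board: A critical evaluation of poisoning attacks on production federated learning. *IEEE Symposium on Security and Privacy*, 2022.

# Appendix

## A Convexity Lemmas

We use the following textbook properties of convex functions $\mathbb R^d\to\mathbb R$ (Rockafellar, 1970, §§10, 23, 25). They are continuous, have a subgradient at every point, and satisfy $\partial(f+g)=\partial f+\partial g$. They are differentiable exactly where the subgradient is unique. If they are differentiable everywhere, their gradient is continuous.

**Lemma 5.** *Write $L=\mathcal L_n(\cdot,\mathcal D_n)$. The function $F_n$ is convex, and is strictly convex if both $L$ and $r$ are. If $\theta$ attains the minimum defining $F_n(\rho)$, then*

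$$\partial F_n(\rho)=\partial L(\theta)\cap\partial r(\rho-\theta).$$

*In particular, $F_n$ is differentiable if $L$ or $r$ is.*

*Proof.* The function $(\rho,\theta)\mapsto L(\theta)+r(\rho-\theta)$ is convex, and strictly so if $L$ and $r$ are. Taking convex combinations of minimizers transfers both properties to $F_n$.

If $h$ lies in the intersection, adding the two subgradient inequalities gives $L(\theta')+r(\rho'-\theta')\ge F_n(\rho)+\langle h,\rho'-\rho\rangle$ for all $\rho',\theta'$. So $h\in\partial F_n(\rho)$.

Conversely, let $h\in\partial F_n(\rho)$. For every $v$, both $L(\theta+v)+r(\rho-\theta)$ and $L(\theta)+r(\rho-\theta+v)$ are at least $F_n(\rho+v)\ge F_n(\rho)+\langle h,v\rangle$. So $h$ lies in the intersection. ∎

**Lemma 6.** *Let $f:\mathbb R^d\to\mathbb R$ be convex with a unique minimizer $z$. Then $f(x)\to\infty$ as $\|x\|\to\infty$, and $f(x_k)\to f(z)$ implies $x_k\to z$.*

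*Proof.* For $\varepsilon>0$, let $m>0$ be the minimum of $f-f(z)$ on the sphere of radius $\varepsilon$ around $z$. By convexity, $f(x)-f(z)\ge m\|x-z\|/\varepsilon$ whenever $\|x-z\|\ge\varepsilon$. Both claims follow. ∎

## B The Side Conditions Cannot Be Dropped

Each example below satisfies all the hypotheses printed in Theorem 1 of FGHV. We take $\lambda=1$. Data are points of $\mathbb R^d$, and an honest dataset for the preferred model $w$ consists of copies of $w$.

Except in B.2, the loss is $\mathcal L_n(\theta,\mathcal D)=c\sum_{x\in\mathcal D}\|\theta-x\|_1$, with $c=1/\sqrt8$. Since $3c>1$ and $r$ is 1-Lipschitz, a user with at least three copies of $w$ always learns exactly $w$. So local PAC\* learning holds. We say that such a user is *pinned* at $w$, and then $F_n=r(\cdot-w)$.

### B.1 With Ties, (G) Does Not Imply (P)

Take smooth-$\ell_2$ regularization, $d=2$, and two honest users who each hold the single point $0$. Let $\beta=1/\sqrt6$, so that $\nabla r(\beta,\beta)=(c,c)$.

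By Lemma 5, $\nabla F(\rho)\in[-2c,2c]^2$, so $\|\nabla F(\rho)\|\le1$. Equality holds exactly when the optimal local model satisfies $\rho-\theta=(\sigma_1\beta,\sigma_2\beta)$ for signs $\sigma_i$ with $\sigma_i\theta_i\ge0$. This happens exactly when $|\rho_1|,|\rho_2|\ge\beta$. Thus

$$U=\{\rho:\min(|\rho_1|,|\rho_2|)<\beta\}.$$

By (1), $\nabla F(\rho^*)=-\nabla r(\rho^*-\theta_s^*)$ has norm less than 1, so $\rho^*\in U$ for every $\mathcal D_s$. Hence (P) fails throughout the open quadrant $Q=(\beta,\infty)^2$.

Now let $\eta\le\min(1,\eta_0)$. From any $\rho^0$, the attacker reaches $y=(\beta-\eta/4,\ \beta+1)\in U$ in finitely many rounds, by the proof of Lemma 4 and the Remark. Reporting $(-1,0)$ then moves the model to

$$\tau=y+\eta(1,0)-\eta\nabla F(y),$$

which lies in $Q$ because $2c<3/4$. The plausible report $-\nabla F(\tau)$ keeps the model there forever. So (G) holds at $\tau$.

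### B.2 With Ties, (P) Does Not Imply (G)

Take $\ell_2$ regularization, $d=1$, $N=2$, and $\mathcal L_n(\theta,\mathcal D)=\frac12\sum_{x\in\mathcal D}(\theta-x)^2$. A user with $m$ copies of $w$ learns a model within $1/m$ of $w$, so local PAC\* learning holds.

By the triangle inequality, some global minimizer has $\rho^*=\theta_s^*$. Let the algorithm return such a minimizer. By (2), (P) then holds for every target.

Let the honest user hold the single point $0$. Then $F'(\rho)$ is $\rho$ clipped to $[-1,1]$. For $\eta\le1$, equation (3) gives $|\rho^{t+1}|\le\max(1,|\rho^t|)$. So (G) fails whenever $|\tau|>\max(1,|\rho^0|)$.

### B.3 Without Differentiability, (P) Does Not Imply (G)

Take $\ell_2$ regularization and $d=1$. Pin four honest users at $0$ and two at $-1$, so that $F(\rho)=4|\rho|+2|\rho+1|$. The target $0$ lies in $U$, so it is not tied and satisfies (P).

Suppose that a user whose local model equals $\rho^t$ reports the valid subgradient $0$. Whenever $\rho^t>-1$, we then have $h^t\in\{-2,2,6\}$, and so $|\rho^{t+1}-\rho^t|\ge\eta$. Hence (G) fails at $0$, for every $\eta$ and every $\rho^0$.

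### B.4 With a Large Learning Rate, (P) Does Not Imply (G)

Take smooth-$\ell_2$ regularization, $d=1$ and $\eta=10$. Pin six honest users at $0$, two at $40$ and two at $-40$. With $\varphi(z)=z/\sqrt{1+z^2}$, we have

$$F'(\rho)=6\varphi(\rho)+2\varphi(\rho+40)+2\varphi(\rho-40).$$

Since $F'(0)=0$, the target $0$ lies in $U$, so it is not tied and satisfies (P).

Suppose that $\rho^t=40+z$ with $|z|\le35$. As $\varphi(5)>0.98$,

$$60\varphi(\rho^t)+20\varphi(\rho^t+40)\in[78,80],\qquad |z-20\varphi(z)|\le20,\qquad |\eta g^t|\le10.$$

Hence $|\rho^{t+1}+40|\le32$. By symmetry, a run started at $\rho^0=40$ alternates between $[5,75]$ and $[-75,-5]$, whatever the attacker reports. So (G) fails at $0$.
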